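# Two-Sided Propagation of Chaos Estimates for Mixing Feynman-Kac Models and Their Genealogical Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint law of $q$ particles over the generations $0,\dots,n$ of a genetic Feynman-Kac model with $N$ particles. Del Moral, Miclo and Viens bounded its total variation distance to the limiting product measure by a quantity of order $q^2n^3/N$. We determine the exact order for $2\le q\le N$, when the potentials have uniformly bounded ratios and the mutations satisfy a multi-step mixing condition. Up to constants and an explicit non-degeneracy factor, the distance is $1\wedge(N^*/N)$, where the critical size $N^*$ is computed from the one-step mutation kernels. A two-sided Hellinger estimate gives a necessary and sufficient condition for increasing propagation of chaos. For non-degenerate homogeneous models with initial law comparable to the invariant law, $N^*$ has order $nq^2$ if the mutation has a singular part and order $q\sqrt n$ if it has a square integrable density. All intermediate powers of $nq^2$ occur. For the genealogical tree of a mixing model with non-atomic initial law, the distance has order $1\wedge(q^2n^3/N)$.

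## 1 Introduction

### 1.1 Description of the models

All state spaces are standard Borel. We write $\mu(f)$, $\mu Q$ and $Qf$ for the usual integral operations. A signed measure $\sigma$ has variation $|\sigma|$ and norm $\|\sigma\|_1=|\sigma|(1)$. For probability measures we set

$$\|\mu-\nu\|_{tv}=\tfrac12\|\mu-\nu\|_1,\qquad H^2(\mu,\nu)=\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2 .$$

Then $H^2/2\le\|\mu-\nu\|_{tv}\le H$, and the Cauchy-Schwarz inequality gives

$$|\mu(F)-\nu(F)|\le H(\mu,\nu)\,\big(\mu(F^2)^{1/2}+\nu(F^2)^{1/2}\big).\tag{1}$$

For a positive function $h$, the Boltzmann-Gibbs transformation is $\Psi_h(\mu)=h\mu/\mu(h)$.

Let $\eta_0$ be a probability measure on $E_0$, let $G_p:E_p\to(0,\infty)$ be potentials, and let $M_p$ be Markov transitions from $E_{p-1}$ to $E_p$. The Feynman-Kac flow is

$$\eta_{p+1}=\Phi_{p+1}(\eta_p),\qquad \Phi_{p+1}(\mu)=\Psi_{G_p}(\mu)M_{p+1}.$$

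We put $\widehat\eta_p=\Psi_{G_p}(\eta_p)$. The genetic model is a Markov chain $\xi_p=(\xi_p^i)_{1\le i\le N}$, with natural filtration $\mathcal F_p$ and empirical measures $\eta_p^N$. Given $\mathcal F_{p-1}$, the particles $\xi_p^i$ are independent with common law

$$\mu_p=\Phi_p(\eta^N_{p-1}).$$

Here $\mu_0=\eta_0$ and $\mathcal F_{-1}$ is trivial.

Fix a horizon $n\ge1$ and a block size $q\le N$. For a set of times $I\subset[0,n]=\{0,\dots,n\}$, we compare

$$\mathbb P_I=\mathrm{Law}\big((\xi_p^i)_{p\in I,\,i\le q}\big)\qquad\text{and}\qquad \Pi_I=\bigotimes_{p\in I}\eta_p^{\otimes q}.$$

The first of the following conditions is assumed throughout.

**(G)** There is $r\ge1$ such that $G_p(x)\le r\,G_p(y)$ for all $p\le n$ and all $x,y$.

**(M)** There are $\ell\ge1$ and $\epsilon\in(0,1]$ such that the kernels $M_{p,p+\ell}=M_{p+1}\cdots M_{p+\ell}$ satisfy $M_{p,p+\ell}(x,\cdot)\ge\epsilon\,M_{p,p+\ell}(y,\cdot)$ for all $0\le p\le n-\ell$ and all $x,y$.

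Together they form the inhomogeneous version of condition $(G,M)$ of Del Moral, Miclo and Viens [6]. When $\ell\ge2$, the one-step kernels may be singular or have unbounded densities. When $\ell>n$, condition (M) is void.

A model is called historical if its state at time $p$ is a path $(x'_0,\dots,x'_p)$, mutation extends the path by one step of an underlying chain, and $G_p$ depends only on $x'_p$. The particles are then the ancestral lines of the underlying genetic model. Historical models do not in general satisfy (M) uniformly in $n$.

The two main theorems of [6] treat $I=\{n\}$ and $I=[0,n]$. Under their mixing condition, the first gives a time-uniform bound $q^2/N$ multiplied by a factor exponential in $q$. The second gives a bound of order $q^2n^3/N$.

For regular mixing mutations, the relative entropy method [5], [3, Chapter 8] gives total variation bounds of order $\sqrt{nq/N}$ on path space. Karjalainen, Lee, Singh and Vihola [13] obtain the time-uniform order $\sqrt{q/N}$ for one generation under one-step mixing. Expansions in $1/N$ for fixed blocks are derived in [4, 7]. Upper and lower bounds for product test functions at fixed $q$ appear in [2].

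The two rates $q^2/N$ and $q/N$ also occur in finite de Finetti theorems [8]; see [11] for noisy samples. For mean field diffusions, the rate $q/N$ was established by Lacker [15]; see also [1]. To our knowledge, no earlier result determines the order of $\|\mathbb P_{[0,n]}-\Pi_{[0,n]}\|_{tv}$ jointly in $q$, $n$, $N$ and the mutation kernels. That is the purpose of this article.

### 1.2 Outline of results

Let $m_p(x,y)\in[0,\infty]$ be a jointly measurable density of $M_p(x,\cdot)$ with respect to $\eta_p$. It equals $\infty$ on an $\eta_p$-null set carrying the singular part of $M_p(x,\cdot)$. For $\lambda\ge1$, put $\mathcal D_0=0$ and

$$\mathcal D_p(\lambda)=\int\widehat\eta_{p-1}(dx)\,|M_p(x,\cdot)-\eta_p|(dy)\,\Big(1\wedge\frac{|m_p(x,y)-1|}{\lambda}\Big),\qquad \mathcal D_I=\sum_{p\in I}\mathcal D_p .$$

The function $\mathcal D_p$ is continuous, non-increasing and at most $2$, and $\lambda\mathcal D_p(\lambda)$ is non-decreasing. Define the critical population size

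$$N^*(q,I)=\min\{\lambda\ge q:\ q^2\,\mathcal D_I(\lambda)\le\lambda\}.$$

It does not depend on $N$, and it is at most $2q^2|I|$ for nonempty $I$.

Set also $\kappa_n=1\wedge\mathcal D_{[0,n]}(1)$. This factor depends on neither $q$ nor $N$, and is non-decreasing in $n$. It vanishes only if $M_p(x,\cdot)=\eta_p$ for almost every $x$ and every $1\le p\le n$. In that case the particles are exactly independent.

Our main result is the following.

**Theorem 1.1.** *Assume (G) and (M). Let $2\le q\le N$ and $N^*=N^*(q,[0,n])$. Then*

$$c\,\kappa_n\Big(1\wedge\frac{N^*}{N}\Big)\le\|\mathbb P_{[0,n]}-\Pi_{[0,n]}\|_{tv}\le C\Big(1\wedge\frac{N^*}{N}\Big),\tag{2}$$

$$c\Big(1\wedge\frac{q^2}{N}\mathcal D_{[0,n]}(N)\Big)\le H^2(\mathbb P_{[0,n]},\Pi_{[0,n]})\le C\Big(1\wedge\frac{q^2}{N}\mathcal D_{[0,n]}(N)\Big).\tag{3}$$

*The constant $C$ depends only on $(r,\ell,\epsilon)$, and $c>0$ depends only on $r$. The lower bounds do not require (M). The upper bounds also hold for $q=1$.*

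In particular, under (G) and (M), the bound $q^2n^3/N$ of [6] can always be replaced by $Cq^2n/N$. Taking $\ell=n+1$ shows that the theorem also applies to every model satisfying (G), with $C$ then depending on $(r,n)$.

Now let $n=n(N)$ and $2\le q=q(N)\le N$ be arbitrary sequences, with $(r,\ell,\epsilon)$ fixed. By (3),

$$\|\mathbb P_{[0,n]}-\Pi_{[0,n]}\|_{tv}\to0\qquad\Longleftrightarrow\qquad\frac{q^2}{N}\sum_{p=1}^n\mathcal D_p(N)\to0 .$$

For homogeneous models the critical size is explicit.

**Corollary 1.1.** *Consider a time homogeneous model satisfying (G) and (M) for all $n$, with fixed constants. Let $\nu$ be the invariant law of $M$. Assume that $\eta_0$ has a density with respect to $\nu$ that is bounded above and away from zero, and that $M(x,\cdot)\ne\nu$ on a set of positive $\nu$-measure. Let $m(x,y)\in[0,\infty]$ be the density of $M(x,\cdot)$ with respect to $\nu$. Then, for $n\ge1$ and $2\le q\le N$,*

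$$\|\mathbb P_{[0,n]}-\Pi_{[0,n]}\|_{tv}\asymp1\wedge(N^*/N),$$

*where $N^*$ has the following order. All constants depend only on the model.*

| The measure $\nu(dx)M(x,dy)$, relative to $\nu\otimes\nu$ | Order of $N^*$ |
|---|---|
| has a nonzero singular part | $nq^2$ |
| is absolutely continuous, with $(\nu\otimes\nu)(m>z)\asymp z^{-\gamma}$ for large $z$, $1<\gamma<2$ | $(nq^2)^{1/\gamma}$ |
| the same, with $\gamma=2$ | $\sqrt{nq^2\log(nq^2)}$ |
| is absolutely continuous, with $m\in L^2(\nu\otimes\nu)$ | $q\sqrt n$ |

The upper bound extends to any set of times.

**Theorem 1.2.** *Under (G) and (M), for all $I\subset[0,n]$ and $1\le q\le N$,*

$$\|\mathbb P_I-\Pi_I\|_{tv}\le C\,N^*(q,I)/N,\qquad H^2(\mathbb P_I,\Pi_I)\le C\,q^2\mathcal D_I(N)/N,$$

*where $C$ depends only on $(r,\ell,\epsilon)$.*

For $I=\{n\}$ this is a time-uniform bound between $Cq/N$ and $Cq^2/N$. We do not claim that it is sharp for every model when only one generation is observed.

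Our last result does not use (M). Let $G_{s,t}$ and $P_{s,t}$ be the potentials and Markov transitions of the Feynman-Kac semi-group, recalled in Section 2. Put

$$R_n=\max_{s\le t\le n}\ \sup_{x,y}\frac{G_{s,t}(x)}{G_{s,t}(y)},\qquad \beta(P)=\sup_{x,y}\|P(x,\cdot)-P(y,\cdot)\|_{tv}.$$

**Theorem 1.3.** *For $1\le q\le N$,*

$$\|\mathbb P_{[0,n]}-\Pi_{[0,n]}\|_{tv}\le R_n\frac{q^2}{N}\sum_{0\le s<t\le n}(t-s+1)\,\beta(P_{s,t})\le R_n\frac{q^2(n+1)^3}{3N}.\tag{4}$$

*If the model is historical and $\eta_0$ has no atoms, then, for a universal $c>0$,*

$$\|\mathbb P_{[0,n]}-\Pi_{[0,n]}\|_{tv}\ge cR_n^{-2}\big(1\wedge (q^2n^3/N)\big).\tag{5}$$

A historical model has the same $R_n$ as its underlying model, and $R_n$ is bounded when the latter satisfies (G) and (M). So the exponent $3$ in [6] is exact for these genealogical trees, and the mixing condition in Theorem 1.1 cannot simply be dropped.

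The upper bounds are proved by revealing the observed particles one at a time. The error in the conditional law of the next particle is a sum of sampling errors from earlier generations. Sections 2 and 3 show that the previous observations predict these errors poorly. For the lower bounds in Theorem 1.1, Section 4 constructs an exact martingale from the observed particles and computes its drift under the product measure. Three technical lemmas are proved in the Appendix.

## 2 Feynman-Kac semi-groups

Until the end of Section 4.1 we assume (M). The letter $C$ denotes constants depending only on $(r,\ell,\epsilon)$, and all times lie in $[0,n]$. We fix $I$ and $\lambda\in[q,N]$, and write $\mathcal D_t=\mathcal D_t(\lambda)$.

### 2.1 Centered semi-groups

Set $g_p=G_p/\eta_p(G_p)\in[1/r,r]$ and

$$Q_p=g_{p-1}M_p,\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad G_{s,t}=Q_{s,t}1,\qquad P_{s,t}=Q_{s,t}/G_{s,t}.$$

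Then $\eta_sQ_{s,t}=\eta_t$, and the nonlinear semi-group is $\Phi_{s,t}(\mu)=\Psi_{G_{s,t}}(\mu)P_{s,t}$. Introduce the signed kernels

$$K_t(x,\cdot)=g_{t-1}(x)\big(M_t(x,\cdot)-\eta_t\big),\qquad K_{s,t}=Q_{s,t-1}K_t .$$

They satisfy $\eta_{t-1}K_t=0$ and

$$\Phi_{s,t}(\mu)-\eta_t=\mu K_{s,t}/\mu(G_{s,t}).\tag{6}$$

Moreover, $\eta_{t-1}|K_t|=w_t\,\eta_t$ for a function $0\le w_t\le2$.

Restricting $K_t$ to $\{|m_t-1|\le\lambda\}$ and to its complement gives a decomposition

$$K_t(x,dy)=a_t(x,y)\eta_t(dy)+b_t(x,dy)$$

with

$$(\eta_{t-1}\otimes\eta_t)(a_t^2)\le r\lambda\mathcal D_t,\qquad \eta_{t-1}|b_t|(1)\le\mathcal D_t,\qquad \eta_t(w_t^2)\le C(1\wedge\lambda\mathcal D_t).\tag{7}$$

The first two bounds follow from the definition of $\mathcal D_t$. For the third, split $w_t=w'+w''$ according to $a_t$ and $b_t$. Jensen's inequality gives $\eta_t(w'^2)\le r\lambda\mathcal D_t$, and $\eta_t(w''^2)\le2\eta_t(w'')\le2\mathcal D_t$.

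The next lemma collects standard consequences of mixing (compare [3, Chapter 4]), keeping track of the weight $w_t$.

**Lemma 2.1.** *There is $\rho\in(0,1)$, depending only on $(r,\ell,\epsilon)$, such that the following hold.*

*(a) $C^{-1}\le G_{s,t}\le C$.*

*(b) If $t>s+\ell$, then $K_{s,t}(x,dy)=k_{s,t}(x,y)\eta_t(dy)$ with $|k_{s,t}(x,y)|\le C\rho^{t-s}w_t(y)$.*

*(c) $\mathbb E\mu_t\le C\eta_t$, and $\mathbb E(\mu_t\mid\mathcal F_v)\le C\eta_t$ for $0\le v\le t-\ell$.*

**Proof.** We have $r^{-\ell}M_{u,u+\ell}\le Q_{u,u+\ell}\le r^\ell M_{u,u+\ell}$. With $\theta=\epsilon r^{-2\ell}$, condition (M) and integration against $\eta_u$ give

$$\theta\,\eta_{u+\ell}\le Q_{u,u+\ell}(x,\cdot)\le\theta^{-1}\eta_{u+\ell}.\tag{8}$$

Since $\eta_u(G_{u,t})=1$, this proves (a) for $t-s\ge\ell$. For shorter intervals, (a) follows from (G).

If $\eta_{u+\ell}(f)=0$, subtracting the minorant in (8) gives

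$$\eta_u(|Q_{u,u+\ell}f|)\le(1-\theta)\,\eta_{u+\ell}(|f|).$$

Each $Q_p$ preserves centering and does not increase the corresponding $L^1$ norm. We iterate, and use the upper bound in (8) on the first $\ell$ steps. This yields

$$\|Q_{s,u}f\|_\infty\le C\rho^{u-s}\eta_u(|f|)\qquad\text{when }\eta_u(f)=0\text{ and }u\ge s+\ell .$$

Taking $u=t-1$ and $f=K_t\phi$ gives $|K_{s,t}\phi|\le C\rho^{t-s}\eta_t(w_t|\phi|)$, which is (b).

Finally, $\mu_t\le r\,\eta^N_{t-1}M_t$. Iterating conditional expectations gives

$$\mathbb E(\mu_t\mid\mathcal F_{t-\ell})\le r^\ell\eta^N_{t-\ell}M_{t-\ell,t}\le C\eta_t .$$

For $t<\ell$, the same argument gives $\mathbb E\mu_t\le r^t\eta_0M_1\cdots M_t\le r^{2t}\eta_t$. ∎

### 2.2 Local errors and candidate parents

By (6), the usual telescoping decomposition [3, 6] reads

$$\mu_t-\eta_t=\sum_{s<t}\Gamma_{s,t}K_{s,t},\qquad \Gamma_{s,t}=\frac{\eta_s^N}{\eta_s^N(G_{s,t})}-\frac{\mu_s}{\mu_s(G_{s,t})}.$$

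We separate the recent terms from the remote ones:

$$\mu_t-\eta_t=\sum_{t-\ell\le s<t}\Gamma_{s,t}K_{s,t}+e_t\,\eta_t,\qquad e_t(y)=\sum_{s<t-\ell}\Gamma_{s,t}\big(k_{s,t}(\cdot,y)\big).\tag{9}$$

Next we realize selection by rejection sampling. The resulting graph is a discrete analogue of the interaction graphs of [10] and of the ancestral selection graph of [14].

To each pair $(u,i)$ with $u\ge1$, attach the following independent noise: uniform labels $A_1,A_2,\dots$ in $\{1,\dots,N\}$, uniform variables $V_1,V_2,\dots$ in $[0,1]$, and one further uniform variable that drives the mutation. The parent of $\xi_u^i$ is $\xi_{u-1}^{A_j}$, for the first $j$ such that

$$V_j\le G_{u-1}(\xi_{u-1}^{A_j})/\sup G_{u-1}.$$

This index is at most $\tau=\min\{j:V_j\le1/r\}$, which has mean $r$. Call $A_1,\dots,A_\tau$ the *candidates* of $(u,i)$. They depend only on the noise. The particle $\xi_u^i$ is a function of its noise and of the states of its candidates.

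Let $S_s$ be the set of labels at time $s$ reached from $\{(u,i):s\le u\le s+2\ell,\ i\le q\}$ by following candidates backwards. It contains $1,\dots,q$ and depends only on the noise after time $s$. The noise at different times is independent, so

$$\mathbb E|S_s|\le q(1+r+\dots+r^{2\ell})\le Cq.\tag{10}$$

Let $\mathcal S_s$ be the $\sigma$-field generated by $\mathcal F_{s-1}$, the noise after time $s$, and $(\xi_s^i)_{i\in S_s}$. By construction, every $\xi_u^i$ with $i\le q$ and $u\le s+2\ell$ is $\mathcal S_s$-measurable.

## 3 Conditional properties of Boltzmann-Gibbs distributions

Call $\xi_u^i$ *observed* if $u\in I$ and $i\le q$. Order the observed particles by time and then by label. Let $\mathcal O_{t,i}$ be the $\sigma$-field generated by those strictly before $(t,i)$, and $\mathcal O_t$ the one generated by those with time at most $t$.

The local error $\Gamma_{s,t}(f)$ has size $N^{-1/2}$. The main result of this section bounds the part of it that can be predicted from the observations.

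**Theorem 3.1.** *For $s<t$ and $|f|\le1$,*

$$\mathbb E\big[\mathbb E(\Gamma_{s,t}(f)\mid\mathcal O_t)^2\big]\le\frac{C}{N^2}\Big((t-s)\,q+q^2\sum_{u\in I,\ s<u\le t}\mathcal D_u\Big).$$

We use two lemmas. The first says that revealing few coordinates gives little information about an empirical average. A similar principle underlies the revealment inequality of [16].

**Lemma 3.1.** *Let $X^1,\dots,X^N$ be independent with law $\mu$ and empirical measure $\mu^N$. Let $1/R\le h\le R$, and put $\Gamma=\mu^N/\mu^N(h)-\mu/\mu(h)$. Let $\omega$ be a random element independent of $X$, and let $S=S(\omega)\subset\{1,\dots,N\}$. Put $\mathcal S=\sigma(\omega,(X^i)_{i\in S})$ and $\bar q=1+\mathbb E|S|$. With constants depending only on $R$:*

*(a) For bounded $f$, $\ \mathbb E[\mathbb E(\Gamma(f)\mid\mathcal S)^2]\le C\bar q\,\mu(f^2)/N^2$.*

*(b) For a bounded signed kernel $b$, $\ \mathbb E\|\mathbb E(\Gamma b\mid\mathcal S)\|_1\le C\bar q\,\mu|b|(1)/N$.*

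*(c) For $|f|\le1$, we have $\mathbb E[\Gamma(f)^4]\le C/N^2$ and $\mathbb E(\Gamma(f)^2\mid\mathcal S)\le C/N+V$, where $V\ge0$ and $\mathbb EV\le C\bar q/N^2$.*

The second lemma passes from conditional laws to joint laws. Its Hellinger part is a form of the subadditivity inequality in [12] and [9, Lemma D.2].

**Lemma 3.2.** *Let $(Y_1,\dots,Y_J)$ have law $P$, and let $\nu=\nu_1\otimes\dots\otimes\nu_J$. Suppose that the law of $Y_j$ given its predecessors is $(1+\alpha_j)\nu_j+\sigma_j$, where the function $\alpha_j$ and the signed measure $\sigma_j$ depend on the predecessors. Put*

$$\mathsf A=\sum_j\mathbb E\,\nu_j(\alpha_j^2),\qquad \mathsf B=\sum_j\mathbb E\|\sigma_j\|_1 .$$

*Then, for a universal constant $C$,*

$$\|P-\nu\|_{tv}\le C(\sqrt{\mathsf A}+\mathsf B),\qquad H^2(P,\nu)\le C(\mathsf A+\mathsf B).$$

We first treat the recent terms in (9).

**Proposition 3.1.** *Let $s<t\le s+\ell$, and let $\mathcal G\subset\mathcal S_s$ be a $\sigma$-field. Then $\mathbb E(\Gamma_{s,t}K_{s,t}\mid\mathcal G)=\alpha\,\eta_t+\sigma$, where $\alpha$ and $\sigma$ are $\mathcal G$-measurable and*

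$$\mathbb E\,\eta_t(\alpha^2)\le C\frac{q\lambda}{N^2}\mathcal D_t,\qquad \mathbb E\|\sigma\|_1\le C\frac qN\mathcal D_t .$$

*If $0\le v\le s-\ell$ and $\mathcal F_v\subset\mathcal G$, both bounds also hold conditionally on $\mathcal F_v$.*

**Proof.** Take

$$\alpha(y)=\mathbb E\big(\Gamma_{s,t}(Q_{s,t-1}[a_t(\cdot,y)])\mid\mathcal G\big),\qquad \sigma=\mathbb E(\Gamma_{s,t}Q_{s,t-1}b_t\mid\mathcal G).$$

Apply Lemma 3.1 given $\mathcal F_{s-1}$, with $\mu=\mu_s$, $h=G_{s,t}$ and $S=S_s$. Then use Jensen's inequality to pass from $\mathcal S_s$ to $\mathcal G$. By (10) and the inequality $(Q_{s,t-1}f)^2\le CQ_{s,t-1}(f^2)$,

$$\mathbb E\,\alpha(y)^2\le\frac{Cq}{N^2}(\mathbb E\mu_s)Q_{s,t-1}[a_t(\cdot,y)^2],\qquad \mathbb E\|\sigma\|_1\le\frac{Cq}{N}(\mathbb E\mu_s)Q_{s,t-1}|b_t|(1).$$

Lemma 2.1(c) gives $(\mathbb E\mu_s)Q_{s,t-1}\le C\eta_{t-1}$, and (7) completes the proof. For the conditional version, replace $\mathbb E\mu_s$ by $\mathbb E(\mu_s\mid\mathcal F_v)$. ∎

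The candidate graph can grow exponentially with $t-s$, so this argument does not cover the remote terms. We use it for the first $2\ell$ generations after $s$, and show that later observations add little information.

**Proof of Theorem 3.1.** Put $W=\Gamma_{s,t}(f)$ and $\mathcal O'=\mathcal O_{t\wedge(s+2\ell)}\subset\mathcal S_s$. Lemma 3.1 gives

$$\mathbb E[\mathbb E(W\mid\mathcal O')^2]\le\frac{Cq}{N^2},\qquad \mathbb EW^4\le\frac C{N^2},\qquad \mathbb E(W^2\mid\mathcal O')\le\frac CN+V,\tag{11}$$

with $V\ge0$ and $\mathbb EV\le Cq/N^2$.

Let $I'=I\cap(s+2\ell,t]$. If $I'$ is empty, we are done. Otherwise let $\mathbb L$ be the conditional law of the observations at times in $I'$, given $\mathcal F_s\vee\mathcal O'$. Let $\overline{\mathbb L}=\mathbb E(\mathbb L\mid\mathcal O')$.

Regard $F=\mathbb E(W\mid\mathcal O_t)$ as a function of these observations, with the earlier ones as parameters. Since $W$ is $\mathcal F_s$-measurable,

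$$\mathbb EF^2=\mathbb E[WF]=\mathbb E[W\,\overline{\mathbb L}(F)]+\mathbb E[W\,(\mathbb L-\overline{\mathbb L})(F)].$$

Also $\mathbb E\,\mathbb L(F^2)=\mathbb E\,\overline{\mathbb L}(F^2)=\mathbb EF^2$. By (1), (11) and the Cauchy-Schwarz inequality,

$$(\mathbb EF^2)^{1/2}\le C\sqrt q/N+2\,\mathbb E\big[W^2H^2(\mathbb L,\overline{\mathbb L})\big]^{1/2}.$$

We compare both laws with $\Pi_{I'}$. The variable $H^2(\overline{\mathbb L},\Pi_{I'})$ is $\mathcal O'$-measurable and at most $2$. By (11) and the convexity of $H^2$,

$$\mathbb E\big[W^2H^2(\overline{\mathbb L},\Pi_{I'})\big]\le\frac CN\,\mathbb EH^2(\mathbb L,\Pi_{I'})+2\,\mathbb EV .$$

The triangle inequality for $H$ now gives

$$\mathbb EF^2\le Cq/N^2+C\,\mathbb E\big[(W^2+N^{-1})\,H^2(\mathbb L,\Pi_{I'})\big].\tag{12}$$

Under $\mathbb L$, the conditional law of the observation $(u,i)$ given its predecessors is $\mathbb E(\mu_u\mid\mathcal G)$, where $\mathcal G=\mathcal F_s\vee\mathcal O_{u,i}$. Expand $\mu_u$ by (9). Each recent index $v\in[u-\ell,u)$ satisfies $v>s+\ell$ and $\mathcal G\subset\mathcal S_v$. Proposition 3.1 therefore applies conditionally on $\mathcal F_s$. Since $\lambda\le N$, Lemma 3.2 yields

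$$\mathbb E\big(H^2(\mathbb L,\Pi_{I'})\mid\mathcal F_s\big)\le Cq\sum_{u\in I'}\Big(\frac qN\mathcal D_u+\mathbb E\big(\eta_u(e_u^2)\mid\mathcal F_s\big)\Big).$$

Lemmas 2.1(b) and 3.1(c), with Minkowski's inequality, give $\mathbb E\,e_u(y)^4\le C/N^2$ for every $y$. Hence

$$\mathbb E\big[(W^2+N^{-1})\,\eta_u(e_u^2)\big]\le C/N^2 .$$

Substituting in (12) proves the theorem. ∎

## 4 Propagation of chaos estimates

### 4.1 Upper bounds

**Proof of Theorem 1.2.** The law of $\xi_t^i$ given $\mathcal O_{t,i}$ is $\mathbb E(\mu_t\mid\mathcal O_{t,i})$. We expand it by (9) and estimate the quantities $\mathsf A$ and $\mathsf B$ of Lemma 3.2.

By Proposition 3.1, the recent terms contribute at most $Cq^2\lambda\mathcal D_I/N^2$ to $\mathsf A$ and at most $Cq^2\mathcal D_I/N$ to $\mathsf B$.

For the remote terms, combine Lemma 2.1(b) and Theorem 3.1, and apply the Cauchy-Schwarz inequality with weights $\rho^{t-s}$:

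$$\begin{aligned}\mathbb E\big[\mathbb E(e_t(y)\mid\mathcal O_{t,i})^2\big]&\le\frac{Cw_t(y)^2}{N^2}\sum_{s<t}\rho^{t-s}\Big((t-s)q+q^2\sum_{u\in I,\,s<u\le t}\mathcal D_u\Big)\\&\le\frac{Cw_t(y)^2}{N^2}\Big(q+q^2\sum_{u\in I,\,u\le t}\rho^{t-u}\mathcal D_u\Big).\end{aligned}$$

Integrate against $\eta_t$. By (7), we may bound $\eta_t(w_t^2)$ by $C\lambda\mathcal D_t$ in the first term and by $C$ in the second. After summing over $t\in I$ and $i\le q$, the contribution to $\mathsf A$ is at most $C(q^2\lambda+q^3)\mathcal D_I/N^2$. Since $q\le\lambda$, we obtain

$$\mathsf A\le C\,\frac{\lambda\,q^2\mathcal D_I(\lambda)}{N^2},\qquad \mathsf B\le C\,\frac{q^2\mathcal D_I(\lambda)}{N}.$$

Taking $\lambda=N$ proves the Hellinger bound. If $N^*(q,I)\le N$, taking $\lambda=N^*(q,I)$ gives $\sqrt{\mathsf A}+\mathsf B\le CN^*(q,I)/N$. If $N^*(q,I)>N$, the total variation bound is trivial. ∎

### 4.2 Lower bounds

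In this subsection only (G) is assumed, and constants depend only on $r$. Write $\mathbb P=\mathbb P_{[0,n]}$ and $\Pi=\Pi_{[0,n]}$.

**Proposition 4.1.** *Let $2\le q\le\lambda\le N$ and $z=1\wedge(q^2\mathcal D_{[0,n]}(\lambda)/\lambda)$. There is a function $F$ of the observed particles such that*

$$|F|\le C,\qquad \mathbb P(F)=0,\qquad \Pi(F)\ge c\,z\lambda/N,\qquad \Pi(F^2)\le Cz .$$

We first set up the construction. We may assume $z>0$. Put

$$k=\lfloor q/2\rfloor,\qquad \vartheta=1\wedge\frac{\lambda}{q^2\mathcal D_{[0,n]}(\lambda)},\qquad d_p=\frac{\vartheta}{2}\mathcal D_p(\lambda),\qquad z_p=\frac{k^2d_p}{\lambda}.$$

Let $\mathcal T$ be the set of odd times or the set of even times in $[1,n]$, whichever carries at least half of $\mathcal D_{[0,n]}(\lambda)$. Then

$$z/36\le\sum_{p\in\mathcal T}z_p\le z\le1.\tag{13}$$

Fix $p\in\mathcal T$, and define

$$f(x,y)=\frac\vartheta2\Big(1\wedge\frac{m_p(x,y)-1}{\lambda}\Big),\qquad \bar f(y)=\int\eta_{p-1}(dx)f(x,y).$$

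We have $\int\widehat\eta_{p-1}(dx)\,m_p(x,y)\le1$ for $\eta_p$-almost every $y$. For the exceptional $y$, redefine $f(\cdot,y)=0$. For $i,j\le k$, write

$$U^i=\xi_{p-1}^i,\qquad Z^j=\xi_{p-1}^{k+j},\qquad Y^j=\xi_p^j .$$

All of these particles are observed. Set

$$\phi(y)=1-\prod_{i\le k}\big(1-f(U^i,y)+\bar f(y)\big),\qquad \psi=K_p\phi,\qquad T=\sum_{i\le k}\psi(U^i).$$

**Lemma 4.1.** *We have $|\phi|\le C$. Under the product measure,*

$$\mathbb E_\Pi\,\eta_p(\phi^2)+\mathbb E_\Pi\,\eta_{p-1}(\psi^2)\le Ckd_p/\lambda,\qquad \mathbb E_\Pi T=kd_p,\qquad \mathbb E_\Pi T^2\le C(kd_p+k^2d_p^2).$$

**Proof of Proposition 4.1.**

*Step 1: a martingale for the particle system.* As in a BBGKY hierarchy, we use one extra particle to represent the unseen population. Define

$$\nu_j=\frac1N\Big(\sum_{i\le k}\delta_{U^i}+\sum_{l<j}\delta_{Z^l}\Big)+\frac{N-k-j+1}{N}\,\delta_{Z^j},$$

$$\Delta_j=\nu_j(\psi)-\nu_j(g_{p-1})\big(\phi(Y^j)-\eta_p(\phi)\big).$$

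Then $|\Delta_j|\le C$. Let $\mathcal H_j=\sigma(U,(Z^l,Y^l)_{l\le j})$. We claim that, for the particle system,

$$\mathbb E(\Delta_j\mid\mathcal F_{p-2}\vee\mathcal H_{j-1})=0.\tag{14}$$

First integrate $Y^j$ given $\mathcal F_{p-1}$ and $(Y^l)_{l<j}$. By (6), the result is

$$\nu_j(\psi)-\nu_j(g_{p-1})\,\frac{\eta^N_{p-1}(\psi)}{\eta^N_{p-1}(g_{p-1})}.$$

The law of $(\xi_0,\dots,\xi_p)$ is invariant under permutations of generation $p-1$ alone. We may therefore average $Z^j$ over the particles $\xi_{p-1}^i$ with $i\ge k+j$. This replaces $\nu_j$ by $\eta^N_{p-1}$ and proves (14).

*Step 2: its drift under $\Pi$.* By independence and $\eta_{p-1}(\psi)=0$,

$$\mathbb E_\Pi(\Delta_j\mid\mathcal H_{j-1})=T_j/N,\qquad T_j=T+\sum_{l<j}\psi(Z^l).$$

Since $k\le\lambda$, Lemma 4.1 gives

$$\mathbb E_\Pi T_j=kd_p,\qquad \mathbb E_\Pi T_j^2\le C(kd_p+k^2d_p^2),\qquad \mathbb E_\Pi(\Delta_j-T_j/N)^2\le Ckd_p/\lambda .$$

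Let $\Sigma_j=\Delta_1+\dots+\Delta_j$. Doob's inequality, with $k\le\lambda\le N$ and $z_p\le1$, gives

$$\mathbb E_\Pi\max_{j\le k}\Sigma_j^2\le C\frac{k^2d_p}{\lambda}+C\frac{k^2}{N^2}(kd_p+k^2d_p^2)\le Cz_p .$$

Let $\tau$ be the first $j$ with $|\Sigma_j|>L$, or $k$ if there is none, and put $F_p=\Sigma_\tau$. Since $z_p\le1\wedge kd_p$, the Cauchy-Schwarz and Markov inequalities give, for $j\le k$,

$$|\mathbb E_\Pi[T_j1_{\tau<j}]|\le\frac CL\big(z_p(kd_p+k^2d_p^2)\big)^{1/2}\le\frac CL\,kd_p .$$

Choose $L=L(r)$ so that the last bound is at most $kd_p/2$. Since $\Pi(F_p)=N^{-1}\sum_j\mathbb E_\Pi[T_j1_{\tau\ge j}]$, we obtain

$$\frac{z_p\lambda}{2N}\le\Pi(F_p)\le\frac{3z_p\lambda}{2N},\qquad \Pi(F_p^2)\le Cz_p,\qquad |F_p|\le C.\tag{15}$$

For the particle system, (14) gives $\mathbb E(F_p\mid\mathcal F_{p-2})=0$.

*Step 3: summation over time.* The variables $F_p$, $p\in\mathcal T$, involve disjoint pairs of generations. They are thus martingale differences under $\mathbb P$ and independent under $\Pi$. By (13), (15) and Doob's inequality, the maximum of their squared partial sums has $\Pi$-expectation at most $Cz$.

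Let $F$ be their sum, stopped when its absolute value first exceeds $L'$. Choose $L'=L'(r)$ so that stopping has $\Pi$-probability at most $1/2$. Then $|F|\le C$, $\mathbb P(F)=0$ and $\Pi(F^2)\le Cz$. Under $\Pi$, the event that the sum has not stopped before $p$ is independent of $F_p$. Therefore

$$\Pi(F)\ge\tfrac12\sum_{p\in\mathcal T}\Pi(F_p)\ge c\,z\lambda/N .\qquad∎$$

**Proof of Theorem 1.1.** The upper bounds follow from Theorem 1.2. Proposition 4.1 gives

$$\|\mathbb P-\Pi\|_{tv}\ge\frac cN\big(\lambda\wedge q^2\mathcal D_{[0,n]}(\lambda)\big)\qquad\text{for }q\le\lambda\le N.$$

If $N^*>q$, take $\lambda=N\wedge N^*$. By continuity, $q^2\mathcal D_{[0,n]}(\lambda)\ge\lambda$, so the lower bound in (2) holds even without the factor $\kappa_n$. If $N^*=q$, take $\lambda=q$ and use $q\mathcal D_{[0,n]}(q)\ge\mathcal D_{[0,n]}(1)$.

For (3), take $\lambda=N$ and write $H=H(\mathbb P,\Pi)$. The triangle inequality in $L^2$ gives $\mathbb P(F^2)^{1/2}\le\Pi(F^2)^{1/2}+\|F\|_\infty H$. By (1),

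$$cz\le\Pi(F)-\mathbb P(F)\le CH(\sqrt z+H).$$

Hence $H^2\ge c'z$. ∎

### 4.3 Homogeneous models

**Proof of Corollary 1.1.** By (M), $M^\ell(x,\cdot)$ is comparable to $\nu$. Together with (G) and the assumption on $\eta_0$, this shows that $\eta_p$ and $\widehat\eta_p$ are comparable to $\nu$, uniformly in $p$.

Splitting at $|m_p-1|=1$ and applying the Cauchy-Schwarz inequality gives

$$\mathcal D_p(1)\ge c\int\widehat\eta_{p-1}(dx)\,\|M(x,\cdot)-\eta_p\|_1^2\ge c'\iint\nu(dx)\nu(dx')\,\|M(x,\cdot)-M(x',\cdot)\|_1^2>0 .$$

So $\kappa_n$ is bounded below, and $\mathcal D_p(\lambda)\ge c/\lambda$ for all $p\ge1$.

Compare $\mathcal D_p(\lambda)$ with $\int\widehat\eta_{p-1}(dx)M(x,dy)\,(1\wedge (m_p/\lambda))$. On $\{m_p\ge2\}$ the two integrals agree within a factor $4$. On the complement both are at most $2/\lambda$. The second integral is at least $1/(4\lambda)$, because $\{m_p\ge1/2\}$ has $M(x,\cdot)$-mass at least $1/2$. Hence, uniformly in $p\ge1$ and $\lambda\ge1$,

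$$\mathcal D_p(\lambda)\asymp\Theta(\lambda):=\int\nu(dx)M(x,dy)\,\big(1\wedge (m(x,y)/\lambda)\big).$$

In the four cases, $\Theta(\lambda)$ has order $1$, $\lambda^{1-\gamma}$, $\lambda^{-1}\log(2\lambda)$ and $\lambda^{-1}$ respectively. Multiplying $\mathcal D_{[0,n]}$ by $a\ge1$ multiplies $N^*$ by at most $a$. Solving $nq^2\Theta(\lambda)\asymp\lambda$ therefore gives the table. ∎

Every exponent $\gamma\in(1,2]$ occurs. On the circle $\mathbb R/\mathbb Z$, take $\eta_0$ uniform, any potential satisfying (G), and a random walk with step density proportional to $|y|^{-1/\gamma}$ on $[-1/2,1/2]$. This density is bounded below and has the required tail. By Young's inequality, one of its convolution powers is bounded above, so (M) holds.

### 4.4 General and genealogical models

**Proof of Theorem 1.3.** Write $R=R_n$. We use the path space interpolation of [6]. For $0\le s<n$, let $\mathbb P^s$ be the law of the following array. Up to time $s$, it consists of the first $q$ particles of each generation. At each time $t>s$, it has $q$ entries of law $\Phi_{s,t}(\eta_s^N)$, all conditionally independent given $\mathcal F_s$. Set $\mathbb P^{-1}=\Pi_{[0,n]}$, and note that $\mathbb P^{n-1}=\mathbb P_{[0,n]}$.

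Condition on $\mathcal F_{s-1}$. Under $\mathbb P^{s-1}$, the entries from time $s$ on have law

$$\mathbb L^0=\bigotimes_{t=s}^n\Phi_{s,t}(\mu_s)^{\otimes q}.$$

Call their law under $\mathbb P^s$ simply $\mathbb L^1$. Under $\mathbb L^1$, an entry at time $t>s$ selects a label $i$ with weight $G_{s,t}(\xi_s^i)$ and then moves by $P_{s,t}$.

*Proof of (4).* Perform these selections by rejection sampling, as in Section 2.2. Each uses at most $R$ candidates on average. Fix an entry at time $t>s$. Its predecessors are determined by the noise and by $(\xi_s^i)_{i\in S}$, where $S$ depends only on the noise and

$$\mathbb E|S|\le R\,\big(q(t-s+1)-1\big).$$

Let $\mathcal S$ be the $\sigma$-field generated by these variables, and let $h=G_{s,t}$. In $\mathbb E(\Psi_h(\eta_s^N)\mid\mathcal S)$, the labels in $S$ carry expected mass $\mathbb E|S|/N$, by exchangeability. The other labels contribute a measure whose density with respect to $\Psi_h(\mu_s)$ is proportional to

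$$x\mapsto\mathbb E\big(1/\eta_s^N(h)\mid\mathcal S,\ \xi_s^i=x\big),\qquad i\notin S .$$

The ratio of any two values of this function is at most $1+R/N$. Hence

$$\mathbb E\big\|\mathbb E(\Psi_h(\eta_s^N)\mid\mathcal S)-\Psi_h(\mu_s)\big\|_{tv}\le\frac{\mathbb E|S|+R}{N}\le\frac{Rq(t-s+1)}{N}.$$

Applying $P_{s,t}$ multiplies this bound by $\beta(P_{s,t})$. Coupling the entries one at a time gives

$$\|\mathbb L^1-\mathbb L^0\|_{tv}\le R\,\frac{q^2}{N}\sum_{t>s}(t-s+1)\,\beta(P_{s,t}).$$

Summing over $s$ proves (4).

*Proof of (5).* Let $\mathcal C$ be the event that two entries of the array have the same initial coordinate, and put $u_s=\mathbb P^s(\mathcal C)$. Under each $\eta_t$, the law of the initial coordinate is absolutely continuous with respect to $\eta_0$. So $u_{-1}=0$.

There are $J=q(n-s+1)$ entries from time $s$ on. The first $q$ use the labels $1,\dots,q$. The other $J'=J-q\ge J/2$ select their labels independently given $\xi_s$, and each label has probability at least $1/(RN)$. Put $x_s=1\wedge(RJ^2/N)$. A label is repeated with probability at least

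$$1-\exp\big(-J'^2/(2RN)\big)\ge cR^{-2}x_s ,$$

and a repeated label implies $\mathcal C$.

Suppose $x_s<1$, so that $J<N$. Let $h_j$ be the weight function of the $j$-th entry, for $j>q$. On the event that no label is repeated, exchangeability shows that the selected states have the sub-probability law

$$\frac{(N-q)!}{(N-J)!}\ \mu_s^{\otimes J}(dx)\prod_{j>q}h_j(x^j)\ \ \mathbb E\Big(\prod_{j>q}\Big(\sum_{i\le N}h_j(\xi_s^i)\Big)^{-1}\ \Big|\ (\xi_s^i)_{i\le J}=x\Big).$$

The $j$-th sum has conditional mean at most $\mu_s(h_j)(N-J+RJ)$. A product of reciprocals is a convex function of positive variables. By Jensen's inequality, this part of $\mathbb L^1$ therefore dominates

$$\Big(\frac{N-J}{N-J+RJ}\Big)^{J'}\mathbb L^0\ \ge\ (1-x_s)\,\mathbb L^0 .$$

Domination of $(1-x_s)\mathbb L^0$ is trivial if $x_s=1$. Related minorizations for fixed $q$ appear in [2].

Adding the two contributions gives $u_s\ge(1-x_s)u_{s-1}+cR^{-2}x_s$. Hence

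$$u_{n-1}\ge cR^{-2}\Big(1-\prod_{s<n}(1-x_s)\Big).$$

Since $\sum_sx_s\ge1\wedge(q^2n^3/(3N))$, this proves (5). ∎

## Appendix

### A.1 Proof of Lemma 3.1

Put $\tilde f=f-h\,\mu(f)/\mu(h)$. Then $\mu(\tilde f)=0$, $\mu(\tilde f^2)\le C\mu(f^2)$ and $\Gamma(f)=\mu^N(\tilde f)/\mu^N(h)$.

Given $\mathcal S$, the variables $X^i$ with $i\notin S$ are independent with law $\mu$. Changing one of them changes $1/\mu^N(h)$ by at most $R^3/N$. Since $\tilde f$ is centered, it follows that

$$\mathbb E(\Gamma(f)\mid\mathcal S)=\frac\zeta N\sum_{i\in S}\tilde f(X^i)+\mu(\chi\tilde f).\tag{16}$$

Here $\zeta=\mathbb E(1/\mu^N(h)\mid\mathcal S)\le R$. The function $\chi$ is $(1-|S|/N)$ times the $\mu$-centered version of $x\mapsto\mathbb E(1/\mu^N(h)\mid\mathcal S,X^i=x)$, for $i\notin S$. Thus $|\chi|\le R^3/N$. Neither $\zeta$ nor $\chi$ depends on $f$.

As $S$ is independent of $X$, the sum in (16) has second moment $\mathbb E|S|\,\mu(\tilde f^2)$. This proves (a).

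For (b), use (16) with the kernel $\tilde b(x,\cdot)=b(x,\cdot)-h(x)\,\mu b/\mu(h)$. It satisfies $\mu|\tilde b|(1)\le2\mu|b|(1)$, and the triangle inequality gives the claim.

For (c), use $|\Gamma(f)|\le R\,|\mu^N(\tilde f)|$. The fourth moment bound is the usual one for a mean of bounded centered independent variables. Finally,

$$\mathbb E\big(\mu^N(\tilde f)^2\mid\mathcal S\big)\le\frac{\mu(\tilde f^2)}N+\Big(\frac1N\sum_{i\in S}\tilde f(X^i)\Big)^2,$$

and the last term has expectation at most $C\,\mathbb E|S|/N^2$. ∎

### A.2 Proof of Lemma 3.2

Let $v_j=\nu_j(\alpha_j^2)$, and let $\alpha'_j$ be $\alpha_j$ truncated to $[-1/4,1/4]$. Then $|\alpha_j-\alpha'_j|\le\alpha_j^2$. Since $\nu_j(\alpha_j)=-\sigma_j(1)$, we also have $|\nu_j(\alpha'_j)|\le\|\sigma_j\|_1+v_j$.

Fix $\theta\in(0,1]$, and let $\chi_j$ be the indicator of $\{v_1+\dots+v_j\le\theta\}$. It depends only on $Y_1,\dots,Y_{j-1}$. Let $P'$ be the law with successive conditional distributions

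$$\big(1+\chi_j(\alpha'_j-\nu_j(\alpha'_j))\big)\,\nu_j .$$

When $\chi_j=1$, this distribution is within $\|\sigma_j\|_1+v_j$ of the conditional law under $P$, in total variation. Also $P(\chi_J=0)\le\mathsf A/\theta$. Successive maximal couplings therefore give

$$\|P-P'\|_{tv}\le\mathsf B+2\mathsf A/\theta .$$

Relative entropy is at most the $\chi^2$ divergence, and $0\le\sum_j\chi_jv_j\le\theta$. The chain rule for entropy thus gives

$$\mathrm{Ent}(P'\mid\nu)\le P'\Big(\sum_j\chi_jv_j\Big)\le\mathsf A+\theta\,\|P-P'\|_{tv}\le3\mathsf A+\theta\mathsf B .$$

For the Hellinger bound, take $\theta=1$ and use

$$H^2(P,\nu)\le4\|P-P'\|_{tv}+2\,\mathrm{Ent}(P'\mid\nu).$$

For the total variation bound we may assume $\mathsf A\le1$. Take $\theta=\sqrt{\mathsf A}$, or let $\theta\downarrow0$ if $\mathsf A=0$, and apply Pinsker's inequality. ∎

### A.3 Proof of Lemma 4.1

Write $\eta=\eta_{p-1}$, $\eta'=\eta_p$, $K=K_p$ and $d=d_p$. All expectations are taken under $\Pi$, so the $U^i$ are independent with law $\eta$. Jensen's inequality gives

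$$\eta((Ku)^2)\le r\,\eta'(u^2)\qquad\text{for every bounded }u.\tag{17}$$

The kernel $f(x,y)K(x,dy)$ is nonnegative. Its mass $\delta(x)$ satisfies $0\le\delta\le r$ and $\eta(\delta)=d$. The modification of $f$ on a null set does not affect this identity, because $\eta|K|\le2\eta'$. From the definition of $f$ and $\eta\le r\widehat\eta_{p-1}$, we also have

$$-\frac1{2\lambda}\le f\le\frac12,\qquad \bar f\le\frac r{2\lambda},\qquad \int\eta(dx)|f(x,y)|\le\frac r\lambda,\qquad(\eta\otimes\eta')(f^2)\le\frac{rd}{\lambda}.\tag{18}$$

Put $f_i=f(U^i,\cdot)$. For each $y$, the factors $1-f_i+\bar f$ are independent, have mean $1$, and lie in $[0,1+r/\lambda]$. Since $k\le\lambda$, any product of distinct factors lies in $[0,e^r]$. In particular $|\phi|\le e^r$.

The common variance $v(y)$ of these factors satisfies $v\le r/\lambda$ and $\eta'(v)\le rd/\lambda$. Hence

$$\mathbb E\,\phi(y)^2=(1+v(y))^k-1\le Ck\,v(y).$$

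Together with (17), this proves the bounds on $\eta'(\phi^2)$ and $\eta(\psi^2)$.

Let $B_i$ be the product with the $i$-th factor omitted, and $B_{il}$ the product with the $i$-th and $l$-th factors omitted. Then $\phi=1-(1+\bar f)B_i+f_iB_i$, so that

$$T=\sum_i\zeta_i+T',\qquad \zeta_i=K\big[1-(1+\bar f)B_i\big](U^i),\qquad T'=\sum_iK[f_iB_i](U^i).$$

We have $0\le T'\le e^r\sum_i\delta(U^i)$. Since $B_i$ is independent of $U^i$ and has mean $1$,

$$\mathbb ET'=kd,\qquad \mathbb ET'^2\le C(kd+k^2d^2).$$

Let $\mathbb E_i$ denote integration in $U^i$ alone. Since $\eta K=0$, we have $\mathbb E_i\zeta_i=0$, and hence $\mathbb ET=kd$. By (17) and (18),

$$\mathbb E\zeta_i^2\le C\eta'(kv+\bar f^2)\le Ckd/\lambda .$$

For $i\ne l$, the same centering gives

$$\mathbb E\zeta_i\zeta_l=\mathbb E\big[(\zeta_i-\mathbb E_l\zeta_i)(\zeta_l-\mathbb E_i\zeta_l)\big],\qquad \zeta_i-\mathbb E_l\zeta_i=K\big[(1+\bar f)(f_l-\bar f)B_{il}\big](U^i).$$

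By (17), the last variable has second moment at most $C\eta'(v)\le Cd/\lambda$. Therefore

$$\mathbb E\Big(\sum_i\zeta_i\Big)^2\le Ck^2d/\lambda\le Ckd,$$

which completes the bound on $\mathbb ET^2$. ∎
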